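# A Short Convergence Proof for Hierarchical Push-Sum, with Applications to State Estimation and Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large sensor networks have to aggregate information even when their links silently lose packets. Mclaughlin, Ding, Erdogmus, and Su proposed hierarchical push-sum for this task and built estimation and tracking algorithms on it. In this paper, we give a short, self-contained proof of their central result, the exponential convergence of hierarchical push-sum, with its exact constants. The proof follows one token through the network and uses one path estimate and one averaging inequality.

The same argument shortens the analysis of both applications. We show that their stated estimation and tracking bounds are false as printed, and we prove corrected versions.

## 1 Introduction

An agent in a sensor network usually observes only part of the state that it needs to know. Local averaging can supply the rest, but it is slow on large networks and is biased by lost messages. Hierarchical push-sum (HPS) [1] addresses both difficulties. Agents exchange running sums inside small sub-networks, and a parameter server occasionally mixes one representative from each sub-network.

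The central theorem of [1] is an explicit exponential bound on the consensus error of HPS. Its proof also supplies the machinery for the two other theorems of that paper. We replace this machinery with an elementary argument.

**Contributions.**

- We prove the consensus theorem [1, Theorem 1] at full strength (Theorem 1). The whole proof is in Appendix A and invokes no outside result.
- We derive the estimation bound [1, Theorem 2] with none of its first three terms increased (Theorem 2). Its fourth term, which accounts for noise, needs a correction.
- We give a two-agent counterexample to the tracking bound [1, Theorem 3]. We then prove a replacement with a different step size, different constants, and an explicit projection term (Theorem 3).

## 2 Related Work

### 2.1 Hierarchical algorithms

HPS is due to Mclaughlin et al. [1], who also survey earlier hierarchical schemes. Their companion paper [2] applies it to social learning. It restates the consensus theorem and relies on the same matrix analysis.

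### 2.2 Fault-tolerant algorithms

Push-sum and its connection with random walks go back to Kempe et al. [3]. Running sums, and the treatment of a link's undelivered content as an extra node, are due to Vaidya, Hadjicostis, and Domínguez-García [4, 5]. We use the latter idea. Su [6] added a second splitting step and obtained a finite-time rate for a single network.

Olshevsky et al. [7] treated asynchronous updates by bounding the extreme ratios. This requires lower bounds on the masses of nonempty links and separate care for empty ones. Gerencsér and Szemerédi [8] obtained asymptotic rates for stationary random updates from Lyapunov exponents.

### 2.3 Comparison with Previous Work

The closest proofs are those of [1] and [6]. They compute the seven families of entries of a one-round transition matrix, bound every entry of a long product from below, and apply Hajnal's inequality relating two coefficients of ergodicity. In the hierarchical setting, the entrywise bound used in [1] is false (Remark 4).

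We never compute the transition matrix, and we use no coefficients of ergodicity. Contraction needs only one agent that is reachable from everywhere. This is Doeblin's classical observation (see [9]), which also underlies Hajnal's inequality and which we prove in a line. Two further observations give the stated constants:

1. The token needs steering during only part of each time window, which gains a factor $N$.
2. The error in an averaging weight is at most one, hence at most its own square root. A crude lower bound on the mass therefore suffices.

In the applications, we compare each agent with the network average, as in [10, 11]. We need neither the chain of objective-value comparisons nor the Kronecker products used in [1].

## 3 Problem Formulation

### 3.1 System Model

There are $N$ agents, partitioned into $M$ directed sub-networks $(\mathcal V_i,\mathcal E_i)$, each with one designated agent. In round $t$, the links of $\mathcal E_i[t]\subseteq\mathcal E_i$ are *present*. Agent $j\in\mathcal V_i$ has out-degree $d_j[t]$ in $\mathcal E_i[t]$ and $d_j$ in $\mathcal E_i$. Sums over $u$ range over all $N$ agents.

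**Assumption 1.** Every $(\mathcal V_i,\mathcal E_i)$ is strongly connected.

Let $D$ be the largest diameter of a sub-network. The fusion period below is positive only if $D\ge1$, which we assume. In particular, $N\ge2$.

### 3.2 Threat Model

A present link is *operational* if it delivers its packet. The sender does not learn whether this happened. The schedule of present and operational links is arbitrary but fixed, subject to the following.

**Assumption 2.** Any $B$ consecutive rounds contain, for each link, a round in which that link is operational.

As in [1], we put
$$
\Gamma=BD,\qquad \beta=\frac1{\max_j(d_j+1)^2},\qquad \gamma=1-\varepsilon,\quad\text{where}\quad \varepsilon=\frac{\beta^{2\Gamma}}{4M^2}.
$$

### 3.3 State Dynamics and Local Observation Models

This subsection is needed only for Sections 5 and 6. The state and the observations obey
$$
w^*[t]=Aw^*[t-1]\in\mathcal W\subseteq\mathbb R^d,\qquad y_j[t]=H_jw^*[t]+\xi_j[t].
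$$
Write $K_j=H_j^\top H_j$, $K=\sum_uK_u$, and $\zeta_j[t]=H_j^\top\xi_j[t]$.

**Assumption 3.** The set $\mathcal W$ is compact and convex, with diameter $R_0$. The eigenvalues of $K$ are $\lambda_1\ge\dots\ge\lambda_d>0$. The vectors $\zeta_j[t]$ are independent, have mean zero, and have norm at most $B_0$. The matrix $A$ is symmetric positive semidefinite, with $\|A\|\le1$.

Given its estimate $w_j[t]\in\mathcal W$, agent $j$ forms
$$
g_j[t+1]=H_j^\top(H_jw_j[t]-y_j[t])=K_j(w_j[t]-w^*[t])-\zeta_j[t].\tag{1}
$$
No observation precedes round 1, so $g_j[1]=0$. With $L=\lambda_1R_0$ and $L_0=2L+B_0$, we have $\|g_j[t]\|\le L_0$. Both applications start from zero values. Zero initial values, convexity, and centered noise are all used in the proofs of [1] as well.

## 4 Hierarchical Average Consensus under Packet Drops

Agent $j$ holds a pair $p_j=(z_j,m_j)$ of value and mass, initially $(w_j,1)$. For each link $(j,k)$, the pairs $\sigma_{jk}$ and $\rho_{jk}$ record the totals sent and received. Both start at zero.

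> **Algorithm 1 (HPS [1]).** In round $t\ge1$:
>
> 1. **Split.** Each agent $j$ divides $p_j$ by $d_j[t]+1$. It adds the new $p_j$ to $\sigma_{jk}$ for every present link $(j,k)$.
> 2. **Deliver.** For every operational link $(j,k)$, agent $k$ adds $\sigma_{jk}-\rho_{jk}$ to $p_k$ and sets $\rho_{jk}\gets\sigma_{jk}$.
> 3. **Split** again, as in step 1.
> 4. **Fuse.** If $\Gamma$ divides $t$, each designated agent $j$ replaces $p_j$ by $\frac12p_j+\frac1{2M}\sum_{k\text{ designated}}p_k$.

On a fixed graph, all the $\sigma_{jk}$ equal the single broadcast counter in the pseudocode of [1]. On a varying graph, Algorithm 1 is the mass-preserving process analyzed in [1, Appendix A]. Counters must then be kept per link, since a shared counter would also pay neighbors not counted in $d_j[t]$.

**Theorem 1** ([1, Theorem 1]). *Under Assumptions 1 and 2, for every agent $j$ and every $t\ge2\Gamma$,*
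$$
\left\|\frac{z_j[t]}{m_j[t]}-\frac1N\sum_uw_u\right\|\le\frac{4M^2\sum_u\|w_u\|}{\beta^{2DB}N}\,\gamma^{\lfloor t/2\Gamma\rfloor-1}.
$$

**Remark 1.** The proof also gives a faster rate. For $t\ge5\Gamma$, the error is at most $(1-N\varepsilon)^{\lfloor t/2\Gamma\rfloor-1}\sum_u\|w_u\|/(4N^3\varepsilon^2)$.

## 5 State Estimation

Let $A=I$. Let $\varphi\ge0$ be 1-strongly convex, and define
$$
\Pi^\varphi(z,\eta)=\arg\min_{w\in\mathcal W}\{\langle z,w\rangle+\varphi(w)/\eta\}.
$$
Between steps 3 and 4, agent $j$ adds $g_j[t]$ to its current value $z_j$ and sets $w_j[t]=\Pi^\varphi(z_j/m_j,\eta[t-1])$. Put $\hat w_j[t]=\frac1t\sum_{r=1}^tw_j[r]$ and $\bar\eta_t=\frac1t\sum_{r=1}^t\eta[r-1]$.

**Theorem 2.** *Suppose that Assumptions 1–3 hold, that $\varphi(w^*)\le R^2$, and that the step sizes are positive and non-increasing. For each $t\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
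$$
\|\hat w_j[t]-w^*\|^2\le\frac1{\lambda_d}\left(\frac{NL_0^2}2\bar\eta_t+\frac{NR^2}{t\eta[t]}+\frac{\Gamma L_0^2}{\varepsilon^2}\bar\eta_t+B_0R_0\sqrt{\frac{2N\log(1/\delta)}t}\right).
$$

**Remark 2.** The first two terms are those of [1, Theorem 2]. The third term there is $L_0^2\bar\eta_t/\big(\varepsilon(\gamma^{-1/2\Gamma}-1)\big)$. It is at least ours, because $\gamma^{-1/2\Gamma}\le(1+2\varepsilon)^{1/2\Gamma}\le1+\varepsilon/\Gamma$. The fourth term there is $4NLR\sqrt{\log(1/\delta)/t}$, so the printed bound follows whenever $B_0\le\sqrt{8N}\lambda_1R$.

Some such restriction is necessary. Take $\mathcal W=[-1,1]$, $w^*=0$, $H_u=1$, $\varphi(w)=w^2/2$, $R=0$, $\eta[t]=1/\sqrt{t+1}$, and uniform $\pm1$ noise. The printed bound tends to zero and does not depend on $\delta$, so it would hold on every finite noise sequence. But constant noise $+1$ reproduces the noiseless run with target $1$. In that run, $\hat w_j[t]\to1$ by Theorem 2.

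## 6 State Tracking

The tracking algorithm of [1] also acts between steps 3 and 4. It multiplies the value components of all $p_j,\sigma_{jk},\rho_{jk}$ by $A$. Agent $j$ then subtracts $\eta[t]g_j[t]$ from $z_j$ and takes $w_j[t]$ to be the Euclidean projection of $\tilde w_j[t]=z_j/m_j$ onto $\mathcal W$. Let $\bar z[t]$ be the total value, including undelivered value, divided by $N$.

For $\eta[t]=1/(\lambda_1t)$ and no noise, [1, Theorem 3] asserts an error of $O(\log t/t)$. This is false.

**Proposition 1.** *Take one sub-network of two agents, with both links always operational. Let $\mathcal W=[-2,2]$, $A=H_1=H_2=w^*=1$, $\xi=0$, and $\eta[t]=1/(\lambda_1t)$. Then $|w_j[t]-w^*|\ge1/(2\sqrt t)$ for all $t\ge1$.*

A larger step size removes this obstruction.

**Theorem 3.** *Suppose that Assumptions 1–3 hold. Choose $\tau_0\ge\lambda_1$, $\tau_t=\tau_0+\lambda_dt$, and $\eta[t]=N/\tau_t$. Put*
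$$
C=\frac{2N\Gamma^2L_0}{\lambda_d\varepsilon^4},\qquad S_t=\sum_{r=1}^{t-1}\operatorname{dist}(\bar z[r],\mathcal W).
$$
*For every $t\ge1$, we have $\|\tilde w_j[t]-\bar z[t]\|\le C/t$, and hence*
$$
\|w_j[t]-w^*[t]\|\le C/t+\|\bar z[t]-w^*[t]\|.
$$
*Moreover, for each $t\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
\|\bar z[t]-w^*[t]\|\le\frac{\tau_1\|w^*[0]\|+N\lambda_1\big(C(1+\log t)+S_t\big)+B_0\sqrt{Nt}\,\big(1+\sqrt{2\log(1/\delta)}\big)}{\tau_t}.\tag{2}
$$

**Remark 3.** The projection step in the proof of [1] tacitly uses $\bar z[r]\in\mathcal W$, that is, $S_t=0$. In that case, (2) has the three orders $1/t$, $\log t/t$, and $1/\sqrt t$ claimed there.

For a sufficient condition, suppose that $\mathcal W$ contains the ball of radius $\|w^*[0]\|+\kappa$ about every $w^*[t]$, for some $\kappa>0$. Apply (2) at every $t$ with failure probability $\delta/(t(t+1))$. If $S_t=0$, its right side is at most $\|w^*[0]\|+O(\sqrt{t\log(t+1)})/\tau_t$, with an implied constant independent of $\tau_0$. For large $\tau_0$, this is at most $\|w^*[0]\|+\kappa$ for all $t$, which forces $S_{t+1}=0$. Thus all $S_t$ vanish with probability at least $1-\delta$.

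## 7 Conclusion

The convergence theorem for HPS follows, with its original constants, from steering one token along a shortest path. The same token controls the disagreement created by gradient updates, which reduces estimation and tracking to short centralized calculations. We have not bounded the projection term $S_t$ for general constraint sets, and we have not optimized the tracking constant.

## Appendix A. Hierarchical Consensus

### A.1 Token Construction

Call agents and links *sites*, and let link $(j,k)$ hold $\sigma_{jk}-\rho_{jk}$. Each step of Algorithm 1 redistributes the content of every site in fixed proportions. Read these proportions as the transition probabilities of a token:

- At a split, a token at an agent chooses uniformly between staying and entering each present outgoing link.
- At a delivery, a token on an operational link moves to the receiver.
- At a fusion, a token at a designated agent moves, with probability $1/2$, to a uniformly chosen designated agent, possibly the same one.

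In all other cases it stays put. Let $P_{r,s}(x,y)$ be the probability that a token at $x$ after round $r$ is at $y$ after round $s$. By linearity,
$$
z_j[t]=\sum_uP_{0,t}(u,j)\,w_u,\qquad m_j[t]=\sum_uP_{0,t}(u,j)>0.\tag{3}
$$

### A.2 Auxiliary Lemma

Put $q=N\varepsilon$ and $\alpha=\sqrt\beta\le1/2$. Every possible outcome of a split has probability at least $\alpha$. A sub-network has at most $(1+\max_jd_j)^D=\alpha^{-D}$ agents, so $\alpha^{-D}\ge N/M$. Since $(D-1)(2B-1)\ge0$,
$$
\alpha^{2(D+1)B-1}\ge\alpha^{4\Gamma-D}\ge\frac NM\beta^{2\Gamma}=4Mq.\tag{4}
$$
In particular, $2\varepsilon\le q\le1/32$.

**Lemma 1.** *Let $x$ be a site and $y$ an agent.*

*(a) If $x$ and $y$ lie in the same sub-network, then $P_{r,r+2\Gamma}(x,y)\ge4q$.*

*(b) If $y$ is designated and $\Gamma$ divides $r$, then $P_{r,r+2\Gamma}(x,y)\ge q$.*

*(c) If $s\ge r+5\Gamma$, then $P_{r,s}(x,y)\ge4q^2$.*

*Proof.* (a) First suppress the fusions. Consider the last $(D+1)B\le2\Gamma$ rounds of the window. Let the token move freely up to and including their first split, and steer it afterwards.

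If the token is on a link, it is delivered within the first $B$ of these rounds. Then send it along a shortest path to $y$. It waits at each agent for a round in which the next link is operational, and enters that link at the round's first split. Each of the at most $D$ hops takes at most $B$ rounds. Once at $y$, it stays. We have prescribed at most $2(D+1)B-1$ splits, so by (4) the token ends at $y$ with probability at least $4Mq$.

The window contains two fusions. Each leaves the token in place, wherever it is, with probability at least $\frac{M+1}{2M}\ge M^{-1/2}$. This proves (a).

(b) Steer the token to the designated agent of its own sub-network. The first fusion leaves it in place with probability at least $1/2$. The second fusion ends the window and takes it to $y$ with probability at least $1/(2M)$. The product is $4Mq/(4M)=q$.

(c) Let $f$ be the last fusion round with $f\le s-2\Gamma$. Then $f-2\Gamma\ge r$. By (b), the token is in the sub-network of $y$ after round $f$ with probability at least $q$. It is then still there after round $s-2\Gamma$, and (a) applies. ∎

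### A.3 Proof of Theorem 1

Fix $j$ and $t$, and put $h_r(x)=P_{r,t}(x,j)$. Let $\ell_r$ and $U_r$ be the minimum and maximum of $h_r$ over all sites. For $r\le s\le t$,
$$
h_r(x)=\sum_yP_{r,s}(x,y)h_s(y),
$$
so $[\ell_r,U_r]\subseteq[\ell_s,U_s]$. If some site $y$ has $P_{r,s}(x,y)\ge c$ for all $x$, then setting aside weight $c$ on $y$ gives
$$
c\,h_s(y)+(1-c)\ell_s\le\ell_r\le U_r\le c\,h_s(y)+(1-c)U_s.\tag{5}
$$

By Lemma 1(b), this applies with $c=q$ between consecutive multiples of $2\Gamma$. The interval $[r,t-1]$ contains at least $\lfloor(t-r)/2\Gamma\rfloor$ such multiples, so
$$
U_r-\ell_r\le(1-q)^{\lfloor(t-r)/2\Gamma\rfloor-1}.\tag{6}
$$

Put $k=\lfloor t/2\Gamma\rfloor-1\ge0$. By (3), the consensus error is at most $\sum_u\theta_u\|w_u\|$, where
$$
\theta_u=\left|\frac{h_0(u)}{m_j[t]}-\frac1N\right|\le1.
$$
It suffices to prove $\theta_u\le\gamma^k/q$.

If $t<5\Gamma$, then $k\le1$ and $\gamma^k/q\ge1$. Otherwise, Lemma 1(c) gives $m_j[t]\ge4Nq^2$. Both $h_0(u)$ and $m_j[t]/N$ lie in $[\ell_0,U_0]$, and $1-q\le1-2\varepsilon\le\gamma^2$. Hence
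$$
\theta_u^2\le\theta_u\le\frac{U_0-\ell_0}{m_j[t]}\le\frac{(1-q)^k}{4Nq^2}\le\frac{\gamma^{2k}}{q^2}.
$$
This proves Theorem 1 and Remark 1. ∎

**Remark 4.** The second auxiliary lemma of [1, Appendix A] asserts that $P_{r,r+2\Gamma}(x,y)\ge\varepsilon$ for all sites. Take two sub-networks of two agents each, with $B=\Gamma=1$. Start the token on the link leaving a designated agent. It misses the first fusion, so after two rounds it cannot be at the non-designated agent of the other sub-network. That entry is zero.

## Appendix B. State Estimation

### B.1 Accumulated Consensus Error

Both applications read agent $j$ before any fusion in round $t$. We therefore omit that fusion when defining $h_r$, $z_j[t]$, and $m_j[t]$. Lemma 1(a) is unaffected. So are Lemma 1(c) and (6), which use part (b) only on windows ending before $t$.

Suppose that in round $r$ all values are multiplied by $A$, and then each agent $u$ adds a vector $a_u[r]$ of norm at most $G_r$. If a fusion follows, replace these vectors by their fused versions. This preserves their sum and the bound $G_r$. By linearity,
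$$
z_j[t]=\sum_{r=1}^tA^{t-r}\sum_uh_r(u)a_u[r],\qquad \bar z[t]=\frac1N\sum_{r=1}^tA^{t-r}\sum_ua_u[r].
$$
Therefore
$$
\left\|\frac{z_j[t]}{m_j[t]}-\bar z[t]\right\|\le\sum_{r=1}^tG_r\Delta_r,\qquad \Delta_r:=\sum_u\left|\frac{h_r(u)}{m_j[t]}-\frac1N\right|\le\frac{U_r-\ell_r}{\mu},\tag{7}
$$
where $\mu=m_j[t]/N\in[\ell_0,U_0]\subseteq[\ell_r,U_r]$.

**Lemma 2.** *We have $\mu\ge\varepsilon^2$ and $\sum_{r=1}^t\Delta_r\le\Gamma/(N\varepsilon^2)$.*

*Proof.* We first show that $m_u[r]\ge\varepsilon$ for $r<6\Gamma$. Start a token at $u$. If $r<2\Gamma$, it never moves with probability at least $\beta^{2\Gamma}/2\ge\varepsilon$. Otherwise, at most three fusions occur by round $r-2\Gamma$, so the token is then in its own sub-network with probability at least $1/8$. Lemma 1(a) gives $m_u[r]\ge q/2\ge\varepsilon$. Together with Lemma 1(c), this yields $\mu\ge\min\{\varepsilon/N,4q^2\}\ge\varepsilon^2$.

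For $r<6\Gamma$, we have $m_j[t]\ge\sum_uh_r(u)m_u[r]\ge\varepsilon\sum_uh_r(u)$. Thus $\Delta_r\le1+1/\varepsilon$, and these terms sum to at most $8\Gamma/\varepsilon$.

For $r\ge6\Gamma$, we claim that $P_{r-6\Gamma,r}(x,y)\ge4q^2$ for all sites $x,y$. If $y$ is an agent, this is Lemma 1(c). If $y$ is a link, let $s\in(r-B,r]$ be the last round up to $r$ in which it is present. Steer the token to the sender of $y$ as in Lemma 1(c), but let the last split of round $s$ put it on $y$. The probability bound is unchanged, and the token stays on $y$ through round $r$.

Now take $y$ in (5) to maximize $h_r$. This gives
$$
4q^2(U_r-\ell_r)\le\ell_{r-6\Gamma}-\ell_r.
$$
Summed over $6\Gamma\le r\le t$, the right side telescopes to at most $6\Gamma\mu$. Hence
$$
\sum_{r=1}^t\Delta_r\le\frac{8\Gamma}\varepsilon+\frac{3\Gamma}{2q^2}=\frac{\Gamma}{N\varepsilon^2}\left(8q+\frac3{2N}\right)\le\frac{\Gamma}{N\varepsilon^2}.\qquad∎
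$$

### B.2 Proof of Theorem 2

We use two standard facts about centralized dual averaging [10]. First, $\Pi^\varphi(\cdot,\eta)$ is $\eta$-Lipschitz. Second, for any vectors $b_r$ and positive non-increasing step sizes, the points $v_r=\Pi^\varphi(\sum_{s<r}b_s,\eta[r-1])$ satisfy
$$
\sum_{r=1}^t\langle b_r,v_r-w^*\rangle\le\frac12\sum_{r=1}^t\eta[r-1]\|b_r\|^2+\frac{\varphi(w^*)}{\eta[t]}.\tag{8}
$$

Take $b_r=\frac1N\sum_ug_u[r+1]$, so that $\sum_{s<r}b_s=\bar z[r]$. Fix $r$, and write $e=v_r-w^*$ and $e_u=w_u[r]-w^*$. These vectors have norm at most $R_0$. By (7) and Lemma 2,
$$
\|e_u-e\|\le E_r:=\frac{\eta[r-1]\Gamma L_0}{N\varepsilon^2}.
$$
In the identity
$$
\langle Ke_j,e_j\rangle=\sum_u\langle K_ue_u,e\rangle+\sum_{u\ne j}\langle K_u(e_j-e_u),e\rangle+\langle Ke_j,e_j-e\rangle,
$$
the last two terms total at most $(2N-1)LE_r\le NL_0E_r$. By (1),
$$
\lambda_d\|w_j[r]-w^*\|^2\le N\langle b_r,v_r-w^*\rangle+\sum_u\langle\zeta_u[r],v_r-w^*\rangle+\frac{\Gamma L_0^2}{\varepsilon^2}\eta[r-1].
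$$

Sum over $r\le t$ and apply (8). Since $v_r$ depends only on noise before round $r$, the $Nt$ noise terms are martingale differences bounded by $B_0R_0$. By the Azuma–Hoeffding inequality, their sum is at most $B_0R_0\sqrt{2Nt\log(1/\delta)}$ with probability at least $1-\delta$. Divide by $\lambda_dt$ and use the convexity of $\|\cdot\|^2$. ∎

## Appendix C. Tracking Analysis

### C.1 Proof of Proposition 1

Here $\lambda_1=2$, fusion is the identity, and the two agents behave identically. After the second split of round $t$, each holds value $\bar z[t-1]/2$ and mass $1/2$. Put $a_t=1-\bar z[t]$ and $b_t=1-w_j[t]$, so $a_1=b_1=1$. As long as the projection is inactive,
$$
a_t=a_{t-1}-\frac{b_{t-1}}{2t},\qquad b_t=a_{t-1}-\frac{b_{t-1}}t\qquad(t\ge2).
$$
By induction, $0\le b_t\le a_t\le1$, so the projection is never active. It follows that
$$
a_t\ge\Big(1-\frac1{2t}\Big)a_{t-1}\ge\sqrt{\frac{t-1}t}\,a_{t-1}.
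$$
Thus $a_t\ge t^{-1/2}$, and $b_t\ge a_{t-1}/2\ge1/(2\sqrt t)$ for $t\ge2$. ∎

### C.2 Proof of Theorem 3

For $1\le r\le t$, we have $\eta[r]\le N/(\lambda_dr)\le N(t-r+1)/(\lambda_dt)$. Use (6), (7), and $\mu\ge\varepsilon^2$, and group the terms by $i=\lfloor(t-r)/2\Gamma\rfloor$:
$$
\|\tilde w_j[t]-\bar z[t]\|\le\frac{NL_0}{\lambda_d\varepsilon^2t}\sum_{i\ge0}4\Gamma^2(i+1)(1-q)^{i-1}=\frac{NL_0}{\lambda_d\varepsilon^2t}\cdot\frac{4\Gamma^2}{(1-q)q^2}\le\frac Ct.
$$
Projection is nonexpansive and fixes $w^*[t]$. This gives the second assertion, and also
$$
\|w_u[r]-\bar z[r]\|\le C/r+\operatorname{dist}(\bar z[r],\mathcal W).\tag{9}
$$

Put $X_t=\tau_t(\bar z[t]-w^*[t])$. By (1), for $t\ge2$,
$$
X_t=\frac{\tau_tA-K}{\tau_{t-1}}X_{t-1}-\sum_uK_u\big(w_u[t-1]-\bar z[t-1]\big)+\sum_u\zeta_u[t-1].
$$
The symmetric matrix $\tau_tA-K$ has spectrum in $[-\lambda_1,\tau_t-\lambda_d]\subseteq[-\tau_{t-1},\tau_{t-1}]$. The coefficient of $X_{t-1}$ is therefore a deterministic matrix of norm at most one. Unrolling the recursion and using (9),
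$$
\|X_t\|\le\tau_1\|w^*[0]\|+N\lambda_1\big(C(1+\log t)+S_t\big)+\|Z\|,
$$
where $Z$ is a sum of at most $Nt$ independent centered vectors of norm at most $B_0$.

Orthogonality gives $\mathbb E\|Z\|\le B_0\sqrt{Nt}$. Changing one summand changes $\|Z\|$ by at most $2B_0$. By McDiarmid's inequality, $\|Z\|\le\mathbb E\|Z\|+B_0\sqrt{2Nt\log(1/\delta)}$ with probability at least $1-\delta$. Dividing by $\tau_t$ proves (2). ∎
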